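# Rates of Solution Approximation for Infinite-Horizon LQ Control: Sharp Bounds for Noncontracting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson, Smith, Schochetman, and Bean proved that the solutions of the $N$-stage truncations of a feasible, time-varying LQ problem with bounded, uniformly positive-definite costs converge to its optimal solution. We study the rate of convergence when nothing more is assumed about the input matrices. Let $\kappa$ bound the condition numbers of the state costs, and let $\gamma=2\sqrt\kappa/(1+\kappa)$. If the singular values of the state matrices are at least one, the error in each fixed stage is $o(N^{-\gamma/2})$, and it is $O(N^{-\gamma})$ when there is no exogenous demand. Both estimates are best possible, already for two states, one input, and identity dynamics. If the singular values are at least $a>1$, then $N^{-\gamma}$ is replaced by $\rho^{-2N}$, where $\rho-\rho^{-1}=\gamma(a-a^{-1})$, and $\rho$ cannot be increased. A lower bound $a<1$ yields no rate. For a constant state matrix, a rate valid for all sequences of input matrices exists if and only if the eigenvalues of modulus one are semisimple. The constants in the upper bounds depend on the problem.

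**Key Words.** Infinite quadratic programming, time-varying systems, convergence rates, lower bounds, Kantorovich inequality, LQ control problems.

## 1. Introduction

We study the infinite quadratic program

$$
\begin{aligned}
\text{(C)}\quad \min\ &\sum_{j=1}^\infty\,[\,y_j^TS_jy_j+u_{j-1}^TR_{j-1}u_{j-1}\,],\\
\text{s.t.}\ \ &y_j=A_{j-1}y_{j-1}+B_{j-1}u_{j-1}+d_j,\qquad j=1,2,\ldots,
\end{aligned}
$$

with states $y_j\in\mathbb R^n$ and controls $u_{j-1}\in\mathbb R^m$. The initial state $y_0$ and the demands $d_j$ are given. The pair $x_j=(y_j,u_{j-1})$ is called stage $j$, and $|\cdot|$ denotes the Euclidean norm and its operator norm.

Our standing hypotheses are those of Benson, Smith, Schochetman, and Bean (Ref. 1). The cost matrices are symmetric, with

$$\alpha I\le S_j\le\beta I,\qquad \alpha I\le R_{j-1}\le\beta I,\qquad 0<\alpha\le\beta<\infty,$$

and the set $X$ of square-summable feasible solutions is nonempty. The objective is then the square of a Hilbert norm $\|\cdot\|_Q$ on the square-summable sequences.

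Let $x^*=(y_j^*,u_{j-1}^*)_{j\ge1}$ be the optimal solution and $C^*$ its cost. Let $(\mathrm C_N)$ be the problem formed from the first $N$ stages and constraints. Its optimal solution, extended by zeros, is $\xi^N=(\eta_j^N,\mu_{j-1}^N)_{j\ge1}$, with cost $C_N^*$. Put

$$\delta_N=C^*-C_N^*.$$

Theorem 3.1 of Ref. 1 states that $\|\xi^N-x^*\|_Q\to0$ and $\delta_N\to0$. It is deduced there from a theorem on general staircase programs. Our lower bounds therefore limit that theorem too, while our upper bounds concern (C) only.

We ask how fast a fixed stage, such as the first control, converges. Let $\kappa\ge1$ bound the condition numbers of all the $S_j$, and set

$$\gamma=\frac{2\sqrt\kappa}{1+\kappa}.$$

Suppose that the singular values of every $A_j$ are at least $a>0$. For $a>1$, define $\rho>1$ by

$$\rho-\rho^{-1}=\gamma\,(a-a^{-1}).\tag{1}$$

We obtain the following bounds on $|\xi_j^N-x_j^*|$ for fixed $j$.

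| | General demand | No demand | Sharpness |
|---|---|---|---|
| $a>1$ | $o(\rho^{-N})$ | $O(\rho^{-2N})$ | $\rho$ cannot be increased |
| $a=1$ | $o(N^{-\gamma/2})$ | $O(N^{-\gamma})$ | neither order can be improved |
| $a<1$ | no rate | no rate | |

Here, *no rate* means that, for every positive nonincreasing sequence $\varepsilon_N\to0$, some problem in the class has $|\mu_0^N-u_0^*|\ge c\varepsilon_N$ for all $N$. Throughout, $c$ and $K$ denote positive constants which may depend on the problem, but not on the horizon.

The middle row includes the inventory dynamics $A_j=I$. Without demand, accuracy $\varepsilon$ can require a horizon of order $\varepsilon^{-1/\gamma}$, and $1/\gamma$ is about $\sqrt\kappa/2$ for large $\kappa$. Thus, the conditioning of the costs enters the exponent. This happens with two states but not with one, where $\kappa=1$.

Section 2 proves the upper bounds, allowing $a$ to vary with time. Section 3 constructs the matching examples and shows that other methods using only the first $N$ stages cannot do better in the worst case. Section 4 treats a constant state matrix. It gives a sharp bound on optimal closed-loop poles and determines which matrices admit a rate. The double integrator does not.

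Earlier rates for time-varying problems are exponential and rest on hypotheses about the pairs $(A_j,B_j)$. Anderson and Moore (Ref. 2) work with uniform stabilizability and detectability. Bougerol (Ref. 3) obtains contraction of the Riccati map for stationary random data. Na and Anitescu (Ref. 4) and Sun and Cantoni (Ref. 5) assume uniform controllability.

The closest worst-case result that we know is due to Couthures, Bianchin, and Hendrickx (Ref. 6). They find the exact horizon sensitivity of the first control over time-invariant, norm-bounded plants of unrestricted dimension, with isotropic weights. Their worst plant depends on the horizons being compared. Our basic examples are single problems which converge slowly at every horizon. To our knowledge, the exponent $\gamma$, the rate (1), and the classification in Section 4 are new.

Several tools are borrowed. The number $\gamma$ comes from the Kantorovich inequality, in the form of Gustafson's operator angle (Ref. 7). Obtaining a sharp exponent from energy growth and an ellipticity ratio parallels the work of Piccinini and Spagnolo on elliptic equations (Ref. 8). Plants are also recovered from prescribed states and multipliers in Ref. 6. The weighted estimate in Section 4 is of Combes–Thomas type (Ref. 9).

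## 2. Rates of Approximation

Call (C) a *normalized regulator* if $m=1$, all $R_j=1$, all $d_j=0$, and $A_0y_0=B_0$. Such a problem is always feasible: take $u_0=-1$ and all other variables zero. Write $e^N=x^*-\xi^N$.

**Lemma 2.1.** For every $x\in X$,

$$\delta_N=\langle e^N,x\rangle_Q=\|e^N\|_Q^2\ge\alpha\sum_{j>N}|y_j^*|^2.\tag{2}$$

For a normalized regulator, $u_0^*=-C^*$ and $\mu_0^N-u_0^*=\delta_N$.

**Proof.** Let $X_N\supseteq X$ be the affine space of square-summable solutions of the first $N$ constraints. The points $x^*$ and $\xi^N$ have least norm in $X$ and $X_N$, respectively. Hence,

$$\langle x^*,x\rangle_Q=C^*,\qquad \langle\xi^N,x\rangle_Q=C_N^*,\qquad x\in X.$$

The equalities in (2) follow. The inequality holds because $\xi^N$ vanishes after stage $N$. For the last assertion, let $x$ be the feasible point displayed before the lemma. □

We shall use the adjoint equations

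$$R_{j-1}v_{j-1}=B_{j-1}^Tp_j,\qquad A_j^Tp_{j+1}=q_j,\qquad\text{where } q_j=p_j+S_jz_j,\tag{3}$$

and the homogeneous dynamics

$$z_j=A_{j-1}z_{j-1}+B_{j-1}v_{j-1},\qquad z_0=0.\tag{4}$$

By the Lagrange multiplier rule, $(z,v)=\xi^N$ satisfies (3) for all $j\ge1$, with $p_j=0$ for $j>N$. Consequently, for $M>N$, the difference $(z,v)=\xi^M-\xi^N$ satisfies (3) for all $j$, with finitely supported $p$, and satisfies (4) for $j\le N$.

If $(z,v,p)$ satisfies (3), and $(y,u)$ obeys the first $N$ constraints with zero demand, then telescoping gives

$$\sum_{j=1}^N[\,y_j^TS_jz_j+u_{j-1}^TR_{j-1}v_{j-1}\,]=\langle y_N,q_N\rangle-\langle A_0y_0,p_1\rangle.\tag{5}$$

Let $E_j$ be the cost of the first $j$ stages of $(z,v)$, with $E_0=0$, and let $F_j=\langle z_j,p_j\rangle$. If (3) and (4) hold through stage $j$, then (5) yields

$$E_j=\langle z_j,q_j\rangle,\qquad F_j=E_j-z_j^TS_jz_j\ge E_{j-1}.\tag{6}$$

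A solution of (3) and (4) for all $j$ will be called an *extremal*. We show that the cost of an extremal must grow at a definite rate. An error of bounded total cost is then small in its early stages. Define

$$g(\lambda)=\operatorname{arsinh}(\gamma^{-1}\sinh\lambda),\qquad\lambda\ge0.$$

Since $g'(\lambda)^2=(1+\sinh^2\lambda)/(\gamma^2+\sinh^2\lambda)$, the function $g$ is concave and $1\le g'\le1/\gamma$.

**Lemma 2.2.** Let $S$ be symmetric and positive definite, with condition number at most $\kappa$. Suppose that $F=\langle z,p\rangle>0$, and write $q=p+Sz$ and $E=\langle z,q\rangle=e^{2\lambda}F$. Then,

$$|q|^2/E\le e^{2g(\lambda)}\,|p|^2/F.$$

**Proof.** Let $\theta$ be the angle between $z$ and $Sz$. If $s_-,s_+$ are the extreme eigenvalues of $S$, then

$$(s_-+s_+)\langle Sz,z\rangle\ge|Sz|^2+s_-s_+|z|^2\ge2\sqrt{s_-s_+}\,|Sz||z|.$$

Thus, $\cos\theta\ge\gamma$.

We have $q=\Lambda p$, where

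$$\Lambda=I+F^{-1}(Sz)z^T.$$

Choose a plane containing $z$ and $Sz$, embedding $\mathbb R$ in $\mathbb R^2$ if $n=1$. The map $\Lambda$ preserves this plane and fixes its orthogonal complement. On the plane, its determinant is $e^{2\lambda}$ and its squared Frobenius norm is

$$2e^{2\lambda}+(e^{2\lambda}-1)^2/\cos^2\theta.$$

Its two singular values there have product $e^{2\lambda}$ and difference $(e^{2\lambda}-1)/\cos\theta$. They are therefore $e^{\lambda\pm h}$, where $\sinh h=\sinh\lambda/\cos\theta$. Hence,

$$|\Lambda|\le e^{\lambda+g(\lambda)},\qquad\text{with equality if }\cos\theta=\gamma.\tag{7}$$

The lemma follows. □

A *profile* is a sequence of positive numbers $a_0,a_1,\ldots$. Problem (C) has this profile if $|A_jy|\ge a_j|y|$ for all $j$ and $y$. Put

$$\pi_0=1,\qquad \pi_j=(a_0\cdots a_{j-1})^2,\qquad \tau_N=\sum_{j=0}^N\pi_j.$$

For the rest of this section, we assume that (C) has a profile of one of two kinds, and we define $\omega_N$ accordingly:

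- **(A)** $\tau_N\to\infty$, and $\omega_N=\tau_N^{-\gamma}$;
- **(B)** $a_j=a>1$ for all $j$, and $\omega_N=\rho^{-2N}$.

For $a_j\equiv1$, case (A) gives $\omega_N=(N+1)^{-\gamma}$.

**Lemma 2.3.** Given $J\ge1$ and $t>0$, there is a constant $K$ such that every extremal with $|p_{J+1}|^2\le tE_J$ satisfies

$$E_J\le K\omega_NE_N,\qquad N>J.$$

**Proof.** We may assume that $E_J>0$. For $j>J$, put

$$t_j=|p_j|^2/F_j,\qquad e^{2\lambda_j}=E_j/F_j.$$

By (6), we have $t_{J+1}\le t$ and

$$E_N\ge E_J\exp\Big(2\sum_{j=J+1}^N\lambda_j\Big).\tag{8}$$

Moreover,

$$t_{j+1}\le a_j^{-2}e^{2g(\lambda_j)}t_j,\qquad e^{2\lambda_j}-1\ge\alpha/t_j.\tag{9}$$

The first inequality follows from Lemma 2.2, since $|q_j|\ge a_j|p_{j+1}|$ and $F_{j+1}\ge E_j$. The second follows from $E_j-F_j\ge\alpha|z_j|^2\ge\alpha F_j^2/|p_j|^2$.

In case (A), let

$$G_J=1,\qquad G_j=\exp\Big(\frac2\gamma\sum_{i=J+1}^j\lambda_i\Big).$$

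Because $g(\lambda)\le\lambda/\gamma$, the first part of (9) gives $\pi_jt_j\le t\pi_{J+1}G_{j-1}$. The second part then gives

$$G_j-G_{j-1}\ge G_{j-1}(e^{2\lambda_j}-1)\ge\frac{\alpha\pi_j}{t\pi_{J+1}}.$$

Summing, we obtain $G_N\ge c\tau_N$. By (8), $E_N\ge E_JG_N^\gamma$, as required.

In case (B), equation (1) says that $g(\log\rho)=\log a$. Let $k=g'(\log\rho)\ge1$. By concavity, $g(\lambda)-\log a\le k(\lambda-\log\rho)$. Thus, (9) gives

$$2k\sum_{j=J+1}^{N-1}(\lambda_j-\log\rho)\ge\log(t_N/t),\qquad 2k\lambda_N\ge\log(\alpha/t_N).$$

Adding these inequalities and using (8), we find that

$$E_N\ge(\alpha/t)^{1/k}\rho^{2(N-J-1)}E_J.\qquad\square$$

**Theorem 2.1.** In either case (A) or case (B), for each $j$ there is a constant $K_j$ such that

$$|\xi_j^N-x_j^*|^2\le K_j\,\omega_N\,\delta_N,\qquad N=1,2,\ldots.$$

In particular, $|\xi_j^N-x_j^*|=o(\omega_N^{1/2})$. If only finitely many demands are nonzero, then

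$$\delta_N=O(\omega_N),\qquad|\xi_j^N-x_j^*|=O(\omega_N).$$

**Proof.** Since the $A_j$ are invertible, each $p_1\in\mathbb R^n$ determines exactly one extremal, which depends linearly on $p_1$. The $E_j$ form a nondecreasing sequence of positive-semidefinite quadratic forms in $p_1$. Their null spaces are eventually equal to a fixed subspace $Z$. Let $J$ be any index for which this has occurred.

An extremal with $p_1\in Z$ has $z=0$ and $v=0$. Hence, we may take $p_1\perp Z$ in any extremal without changing $(z,v)$. On $Z^\perp$, the form $E_J$ is positive definite, so $|p_{J+1}|^2\le tE_J$ for some fixed $t$. The conclusion of Lemma 2.3 therefore holds for all extremals, with one constant.

The first $N$ stages of $\xi^M-\xi^N$ are those of an extremal. Applying the lemma and letting $M\to\infty$, we obtain

$$\text{cost of the first }J\text{ stages of }e^N\ \le\ K\omega_N\delta_N.\tag{10}$$

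Enlarging $K$ covers $N\le J$. Since $J$ may be arbitrarily large, the first assertion follows.

Now suppose that the demand has finite support. Let $V_j$ be the subspace of states reachable at stage $j$ under (4). Since $A_jV_j\subseteq V_{j+1}$, the dimensions of these subspaces eventually stabilize. Enlarge $J$ so that $A_jV_j=V_{j+1}$ and $d_{j+1}=0$ for $j\ge J$. The range of $B_j$ lies in $V_{j+1}$, so

$$\operatorname{dist}(y_{j+1}^*,V_{j+1})=\operatorname{dist}(A_jy_j^*,A_jV_j)\ge a_j\operatorname{dist}(y_j^*,V_j),\qquad j\ge J.$$

Because $y^*$ is square summable and $\sum\pi_j=\infty$, we must have $y_J^*\in V_J$.

Subtract from the first $J$ stages of $x^*$ a solution of (4) which ends at $y_J^*$, and continue with zeros. This gives a point $\bar x\in X$ that vanishes after stage $J$. By (2) and (10),

$$\delta_N=\langle e^N,\bar x\rangle_Q\le(K\omega_N\delta_N)^{1/2}\|\bar x\|_Q.$$

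Thus, $\delta_N=O(\omega_N)$, and the last assertion follows from the first. □

## 3. Sharpness of the Rates

We first prescribe an extremal whose cost grows slowly, and then build a system around it. Fix $\kappa\ge1$, let $\theta=\arccos\gamma$, and write $\mathbf b(\varphi)=(\cos\varphi,\sin\varphi)^T$. Let

$$S=\begin{bmatrix}1&\tan\theta\\ \tan\theta&1+2\tan^2\theta\end{bmatrix}.$$

This matrix has determinant $\gamma^{-2}$ and trace $2\gamma^{-2}$, so it is positive definite with condition number $\kappa$. Also,

$$S\,\mathbf b(0)=\gamma^{-1}\mathbf b(\theta).$$

**Lemma 3.1.** Let $a>0$, let $z,p,z',p'\in\mathbb R^2$, and put $q=p+Sz$. Suppose that

$$a|p'|=|q|>0,\qquad \langle z',p'\rangle>\langle z,q\rangle.$$

Let $U$ be the rotation with $Uq=ap'$, and define

$$A=aU,\qquad v=(\langle z',p'\rangle-\langle z,q\rangle)^{1/2},\qquad B=(z'-Az)/v.$$

Then, $z'=Az+Bv$, $A^Tp'=q$, and $B^Tp'=v$.

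**Proof.** The first two identities are immediate. They give $vB^Tp'=\langle z',p'\rangle-\langle z,q\rangle=v^2$. □

**Theorem 3.1.** Let $\kappa\ge1$, and let a profile satisfy

$$\tau_N\to\infty,\qquad\sum_{j\ge1}(\pi_j/\tau_{j-1})^2<\infty.$$

There is a normalized regulator with $n=2$, $A_j=a_jI$, $B_j\to0$, and state costs of condition number $\kappa$, for which

$$\mu_0^N-u_0^*=\delta_N\ge c\,\tau_N^{-\gamma},\qquad N=1,2,\ldots.$$

In particular, the order $N^{-\gamma}$ is attained with $A_j=I$.

**Proof.** Put $h_j=\pi_j/\tau_{j-1}$. Then,

$$\tau_j=(1+h_j)\tau_{j-1},\qquad h_{j+1}=a_j^2h_j/(1+h_j).$$

Let $k=\cos(\theta/2)$, so that $2k^2=1+\gamma$. Starting with $|p_1|=1$, define

$$p_j=|p_j|\,\mathbf b(\theta/2),\qquad z_j=k\gamma h_j|p_j|\,\mathbf b(0),\qquad |p_{j+1}|=|q_j|/a_j,$$

where

$$q_j=p_j+Sz_j=|p_j|\,[\mathbf b(\theta/2)+kh_j\mathbf b(\theta)].$$

The ratio $D_j=|q_j|/|p_j|$ satisfies

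$$D_j^2=1+2k^2h_j+k^2h_j^2=(1+h_j)(1+\gamma h_j)+\tfrac12(1-\gamma)h_j^2.$$

For $F_j=\langle z_j,p_j\rangle=k^2\gamma h_j|p_j|^2$ and $E_j=\langle z_j,q_j\rangle$, we therefore have

$$E_j=(1+\gamma h_j)F_j,\qquad F_{j+1}=\frac{D_j^2F_j}{1+h_j}=E_j+\frac{(1-\gamma)h_j^2}{2(1+h_j)}F_j.\tag{11}$$

In addition, $z_{j+1}=a_jD_j(1+h_j)^{-1}z_j$.

If $\gamma<1$, then $F_{j+1}>E_j$, and Lemma 3.1 supplies $A_j=a_jU_j$, $B_j$, and $v_j$ for each $j\ge1$. The angle of $U_j$ is at most $h_j$ in magnitude, and $1\le D_j\le1+h_j$. Hence,

$$|z_{j+1}-A_jz_j|\le2a_jh_j|z_j|.$$

Since $|z_j|^2=\gamma h_jF_j$, equation (11) gives

$$|B_j|^2\le\frac{8\gamma}{1-\gamma}\,a_j^2h_j(1+h_j)=\frac{8\gamma}{1-\gamma}\,h_{j+1}(1+h_j)^2\to0.$$

If $\gamma=1$, then $z_{j+1}=a_jz_j$ and $a_jp_{j+1}=q_j$, and we take $U_j=I$, $B_j=0$, and $v_j=0$.

In both cases, set

$$A_0=a_0I,\qquad v_0=F_1^{1/2},\qquad B_0=z_1/v_0,\qquad y_0=B_0/a_0.$$

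With $S_j=S$, we now have a normalized regulator for which $(z,v,p)$ is an extremal, and $\langle A_0y_0,p_1\rangle=v_0$.

Next, we bound the growth of this extremal. By (11) and the inequality $h\le\log(1+h)+h^2/2$,

$$\log(F_{j+1}/F_j)\le\gamma h_j+h_j^2/2\le\gamma\log(1+h_j)+h_j^2.$$

Since $\sum h_j^2<\infty$, it follows that

$$E_j\le K\tau_{j-1}^\gamma,\qquad|q_j|^2\le K\tau_{j-1}^\gamma/h_j.\tag{12}$$

Fix $N$, and let $M$ be the first index with $\tau_M\ge2\tau_N$. Then, $\tau_{j-1}<2\tau_N$ for $j\le M$, and $\sum_{j=N+1}^Mh_j\ge\log2$.

Suppose first that $|\langle y_j^*,q_j\rangle|\ge v_0/2$ whenever $N<j\le M$. Then, (2) and (12) give

$$\delta_N\ge\frac{\alpha v_0^2}{4}\sum_{j=N+1}^M|q_j|^{-2}\ge c\tau_N^{-\gamma}.$$

Otherwise, choose $j$ in this range with $|\langle y_j^*,q_j\rangle|<v_0/2$. Let $\zeta$ consist of the first $j$ stages of $(z,v)$, followed by zeros. It is parallel to $X_N$, and hence orthogonal to $\xi^N$. By (5),

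$$|\langle e^N,\zeta\rangle_Q|=|\langle y_j^*,q_j\rangle-v_0|\ge v_0/2.$$

Thus, $\delta_N\ge v_0^2/(4E_j)\ge c\tau_N^{-\gamma}$ in this case too.

Finally, the substitution $y_j=U_{j-1}\cdots U_1\tilde y_j$, for $j\ge2$, turns each $A_j$ into $a_jI$. It preserves the controls, the costs, the norms $|B_j|$, and the eigenvalues of the state costs. □

The exponential rate can be approached with time-invariant data.

**Theorem 3.2.** Let $\kappa\ge1$, $a>1$, and $r>\rho$. There is a controllable, time-invariant, normalized regulator with $n\le2$, with $A/a$ orthogonal, and with state cost of condition number $\kappa$, for which

$$\mu_0^N-u_0^*=\delta_N\ge c\,r^{-2N},\qquad N=1,2,\ldots.$$

Its optimal closed-loop matrix has the eigenvalue $1/r$.

**Proof.** Since $g(\log\rho)=\log a$, there is a $\lambda>\log\rho$ with $e^{\lambda+g(\lambda)}=ar$. Then, $g(\lambda)>\log a$, so $r>e^\lambda$.

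Suppose that $\kappa>1$. Take $z=\mathbf b(0)$ and $F=(e^{2\lambda}-1)^{-1}$. By (7), the matrix $\Lambda=I+F^{-1}(Sz)z^T$ has norm $ar$. Choose $p\ne0$ with $|\Lambda p|=ar|p|$. Because $\Lambda$ fixes $z^\perp$ and $ar>1$, we may scale $p$ so that $\langle z,p\rangle=F$. Then,

$$q=p+Sz=\Lambda p,\qquad \langle z,q\rangle=e^{2\lambda}F<r^2F.$$

Lemma 3.1, applied with $z'=rz$ and $p'=rp$, gives $A=aU$ and $B\neq0$ such that

$$rz=Az+rBB^Tp,\qquad rA^Tp=p+Sz.\tag{13}$$

The eigenvalues $1$ and $e^{2\lambda}$ of $\Lambda$ are smaller than $ar$. Thus, $q$ is not parallel to $p$, and $U\ne\pm I$. It follows that $B$ and $AB$ are independent, so $(A,B)$ is controllable. If $\kappa=1$, the same construction in $\mathbb R^1$, with $S=z=U=1$ and $p=F$, gives a controllable pair satisfying (13).

We use the standard solution of the controllable time-invariant problem (Ref. 10). There is a positive-definite matrix $P$ such that

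$$P=S+A^TP\hat A,\qquad \hat A=(I+BB^TP)^{-1}A,\qquad y_{j+1}^*=\hat Ay_j^*.$$

Let $s=p+Pz$, which is nonzero since $\langle z,s\rangle>0$. By (13),

$$rs=(I+PBB^T)rp+PAz,$$

and so

$$r\hat A^Ts=rA^Tp+(P-S)z=s.$$

Thus, $1/r$ is an eigenvalue of $\hat A$. Also, $B^Ts\ne0$, since otherwise $A^Ts=\hat A^Ts=s/r$, contrary to $|A^Ts|=a|s|$.

Take $y_0=A^{-1}B$. Then, $y_1^*=B/(1+B^TPB)$, and

$$\langle s,y_{N+1}^*\rangle=r^{-N}\langle s,y_1^*\rangle\ne0.$$

Now apply (2). □

We next transfer these examples to problems with demand, and to methods other than truncation.

**Theorem 3.3.** Take a normalized regulator with bounded $A_j,B_j$ whose errors $\delta_N$ are all positive.

(i) For each $N\ge1$, one can change $u_0^*$ by at least $\delta_N/2$ by altering only $B_N$. The new $B_N$ is bounded independently of $N$.

(ii) Keep all the matrices, but let $y_0=0$. For each $N\ge1$, there is a vector $d$, bounded independently of $N$, such that the two problems with sole demand $d_{N+1}=\pm d$ have optimal cost $1$ and optimal first controls $\mp\delta_N^{1/2}$.

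(iii) Keep all the matrices, and let $y_0=0$. For every positive sequence $\varepsilon_N\to0$, there is a square-summable demand for which the problem is feasible and the first-control error is at least $\varepsilon_N\delta_N^{1/2}$ for infinitely many $N$.

In all three parts, $\delta_N$ refers to the original regulator.

**Proof.** Put

$$\hat e=\delta_N^{-1/2}e^N,\qquad d=\delta_N^{-1/2}A_N\eta_N^N.$$

The unit vector $\hat e$ satisfies the constraints with zero initial state and sole demand $d_{N+1}=d$. In particular, $d$ is bounded independently of $N$. By (2), $\hat e$ is orthogonal to $\mathcal L=X-X$, the space of square-summable solutions of (4). It is therefore optimal. Its first control is $-\delta_N^{1/2}$ by Lemma 2.1. This proves (ii).

For (i), replace $B_N$ by $\sqrt2\,d$. The first $N$ stages of $\xi^N$, followed by $u_N=-(\delta_N/2)^{1/2}$, bring the state to zero at total cost $C^*-\delta_N/2$. The new problem is again a normalized regulator, so (i) follows from Lemma 2.1.

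For (iii), each $x\in\mathcal L^\perp$ determines a square-summable demand through the constraints, and $x$ is optimal for that demand. The corresponding truncated solution is the orthogonal projection of $x$ onto $(X_N-X_N)^\perp$. Hence, the first-control error is a bounded linear functional on $\mathcal L^\perp$. At $x=\hat e$, the truncated solution is zero, so this functional has norm at least $\delta_N^{1/2}$. Divide it by $\varepsilon_N\delta_N^{1/2}$ and apply the uniform boundedness principle. □

Apply this theorem to the examples of Theorem 3.1, with a bounded profile, and of Theorem 3.2. Part (iii) establishes the sharpness claimed in Section 1 for general demand.

The two problems in (i) share the data of their first $N$ stages, as do the two in (ii). Any rule that selects a first control from those data therefore errs by at least $\delta_N/4$ on one problem of the first pair, and by at least $\delta_N^{1/2}$ on one of the second. This includes rules that use terminal costs or extrapolation.

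Finally, the divergence condition in (A) is necessary for any rate at all.

**Theorem 3.4.** Suppose that a profile has $\sum\pi_j<\infty$. For every positive nonincreasing sequence $\varepsilon_N\to0$, there is a scalar normalized regulator with this profile and with $S_j=1$ such that $\delta_N\ge c\varepsilon_N$ for all $N$.

**Proof.** Let $k_0=k_1=1$, and let

$$k_j=1+\sum_{i=2}^j\frac{\varepsilon_{i-1}-\varepsilon_i}{\sum_{l\ge i}\pi_l},\qquad j\ge2.$$

Take $A_j=a_j(k_{j+1}/k_j)^{1/2}\ge a_j$, $y_0=1/a_0$, $B_0=1$, and $B_j=0$ for $j\ge1$. The objective of $(\mathrm C_N)$ is

$$u_0^2+W_N(1+u_0)^2,\qquad W_N=\pi_1^{-1}\sum_{j=1}^N\pi_jk_j.$$

Thus, $C_N^*=W_N/(1+W_N)$. Interchanging the sums shows that $W_\infty<\infty$ and $W_\infty-W_N\ge\varepsilon_N/\pi_1$. Hence,

$$\delta_N\ge(W_\infty-W_N)/(1+W_\infty)^2\ge c\varepsilon_N.\qquad\square$$

## 4. Application to Constant State Matrices

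We begin with the fully time-invariant problem.

**Corollary 4.1.** Let $(A,B)$ be stabilizable, let the singular values of $A$ be at least $a>1$, and let $S,R$ be positive definite, with $S$ of condition number at most $\kappa$. Then, every optimal closed-loop pole has modulus at most $1/\rho$. No smaller bound depending only on $a$ and $\kappa$ is valid.

**Proof.** By (2) and Theorem 2.1, $|y_{N+1}^*|=O(\rho^{-N})$ for every $y_0$ when there is no demand. This proves the bound. Theorem 3.2 gives sharpness. □

Now keep $A$ constant and let the other data vary. Whether a rate exists is decided by the Jordan structure of $A$ on the unit circle.

**Theorem 4.1.** Fix a real $n\times n$ matrix $A$, and consider all problems (C) with $A_j=A$ that satisfy the standing hypotheses.

(i) If $A$ has no eigenvalue of modulus one, there is an $\varepsilon=\varepsilon(A,\alpha,\beta)>0$ such that $|\xi_j^N-x_j^*|^2=O(e^{-\varepsilon N})$ for each $j$.

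(ii) If $A$ has eigenvalues of modulus one, all semisimple, there is an $\varepsilon=\varepsilon(A,\alpha,\beta)>0$ such that $|\xi_j^N-x_j^*|^2=O(N^{-\varepsilon})$ for each $j$. Some normalized regulator with $S_j=I$ and bounded $B_j$ has $\delta_N\ge c/N$.

(iii) If some eigenvalue of modulus one is not semisimple, there is no rate. For every positive nonincreasing sequence $\varepsilon_N\to0$, some normalized regulator with $S_j=I$ and bounded $B_j$ has

$$\mu_0^N-u_0^*=\delta_N\ge c\varepsilon_N,\qquad N=1,2,\ldots.$$

The exponents in (i) and (ii) are not claimed to be sharp.

**Proof.** *Upper bounds in (i) and (ii).* After a fixed change of state coordinates, we may assume that

$$A=\operatorname{diag}(A_+,A_-),\qquad |A_+y|\ge a|y|,\qquad |A_-|\le b,\qquad 0<b<1,$$

with $a>1$ in case (i) and $a=1$ in case (ii). A block may be absent. The change affects $\alpha,\beta$ only by factors depending on $A$. Put $\ell_j=1$ in case (i), and $\ell_j=j$ in case (ii).

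Let $(z,v)=\xi^M-\xi^N$, with $M>N$ and finitely supported multipliers $p$. Solve the second equation of (3) forward in the first block and backward in the second. This gives $p_j=\hat p_j+\tilde p_j$, where

$$\hat p_j=\big((A_+^T)^{1-j}\psi,\,0\big),\qquad |\tilde p_j|\le\beta\sum_{i<j}a^{i-j}|z_i|+\beta\sum_{i\ge j}b^{i-j}|z_i|,\tag{14}$$

and $\psi$ is the first block of $p_1$.

Let $Z$ be the space of those $\psi$ for which $B_{j-1}^T\hat p_j=0$ for all $j$. Finitely many of these conditions, say those with $j\le J$, already define $Z$. Removing the component of $\psi$ in $Z$ preserves (3), so we may assume that $\psi\perp Z$. Then, (3) and (14) give

$$|\psi|\le K\sum_{j\le J}|B_{j-1}^T\hat p_j|\le K'\Big(\sum_{j\le J}|v_{j-1}|+\sum_{i\ge1}b^i|z_i|\Big).\tag{15}$$

Let $0<\varepsilon\le1-b$ and an integer $j_0\ge1$ be chosen below. Define weights by $\chi_1=1$ and

$$\chi_{j+1}=\begin{cases}(1-\varepsilon/\ell_j)\chi_j,&j_0\le j\le N,\\ \chi_j,&\text{otherwise}.\end{cases}$$

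Thus, $b\chi_j\le\chi_{j+1}\le\chi_j$. Put $Y^2=\sum_j\chi_j(E_j-E_{j-1})$, a finite sum. Summation by parts, (6), and the Cauchy–Schwarz inequality yield

$$
\begin{aligned}
Y^2&=\chi_{N+1}\|(z,v)\|_Q^2+\varepsilon\sum_{j=j_0}^N\chi_jE_j/\ell_j\\
&\le\chi_{N+1}\|(z,v)\|_Q^2+\varepsilon Y^2+\varepsilon\alpha^{-1/2}Y\Big(\sum_{j\ge j_0}\chi_j|p_j|^2/\ell_j^2\Big)^{1/2}.
\end{aligned}\tag{16}
$$

Write $\zeta_i=\chi_i^{1/2}|z_i|$, so that $\sum\zeta_i^2\le Y^2/\alpha$. By (14),

$$\frac{\chi_j^{1/2}|\tilde p_j|}{\ell_j}\le\frac\beta{\ell_j}\sum_{i<j}a^{i-j}\zeta_i+\beta\sum_{i\ge j}b^{(i-j)/2}\zeta_i.$$

The right side has $l^2$ norm at most $K_0Y$, where $K_0$ depends only on $A,\alpha,\beta$. This follows from Hardy's inequality for the first term in case (ii), and from Young's convolution inequality otherwise.

Since $\chi_i\ge b^{i-1}$, inequality (15) gives $|\psi|\le KY$, with $K$ independent of $\varepsilon,j_0,M,N$. The series $\sum a^{2-2j}/\ell_j^2$ converges. We may therefore fix $j_0$ so that

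$$\sum_{j\ge j_0}\chi_j|\hat p_j|^2/\ell_j^2\le Y^2.$$

Choose $\varepsilon$ with $\varepsilon[1+\alpha^{-1/2}(K_0+1)]\le1/2$. Then, (16) gives $Y^2\le2\chi_{N+1}\|(z,v)\|_Q^2$. Letting $M\to\infty$, we obtain

$$\alpha|\xi_j^N-x_j^*|^2\le2b^{1-j}\chi_{N+1}\delta_N.$$

Finally, $\chi_{N+1}$ is $O(e^{-\varepsilon N})$ in case (i) and $O(N^{-\varepsilon})$ in case (ii).

*Lower bound in (ii).* Return to the original coordinates. Choose $y_0\ne0$ in the real invariant subspace belonging to the eigenvalues of modulus one. Then, $|A^jy_0|$ is bounded above and away from zero. Take $B_0=Ay_0$ and $B_j=0$ for $j\ge1$. The objective of $(\mathrm C_N)$ is $u_0^2+W_N(1+u_0)^2$, with $W_N=\sum_{j=1}^N|A^jy_0|^2$. Hence, $C^*=1$ and

$$\delta_N=(1+W_N)^{-1}\ge c/N.$$

*Part (iii).* Define

$$\varphi(t)=\Big(\sum_{k\ge2}\frac{k(\varepsilon_{k-1}-\varepsilon_k)}{(t+k)^2}\Big)^{-1/2},\qquad t\ge0.$$

This function is positive and increasing. It is also concave. Indeed, if $\sigma_l=\sum_kk(\varepsilon_{k-1}-\varepsilon_k)(t+k)^{-l}$, then

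$$\varphi''=3\sigma_2^{-5/2}(\sigma_3^2-\sigma_2\sigma_4)\le0$$

by the Cauchy–Schwarz inequality. Moreover, $\sum_{j\ge1}\varphi(j)^{-2}\le\varepsilon_1$.

For an integer $j_0\ge0$, put

$$\varphi_j=\varphi(j+j_0),\qquad\Delta_j=\varphi_{j+1}-\varphi_j,\qquad\Gamma=\sum_{j\ge1}\varphi_j^{-2}.$$

The $\Delta_j$ are nonnegative and nonincreasing, and $\Gamma\Delta_1^2\to0$ as $j_0\to\infty$. Comparison with an integral gives

$$\sum_{j>N}\varphi_j^{-2}\ge\sum_{k>N}\frac{k(\varepsilon_{k-1}-\varepsilon_k)}{N+1+j_0+k}\ge\frac{\varepsilon_N}{j_0+2}.\tag{17}$$

Choose an eigenvalue $\nu$ with $|\nu|=1$ and independent vectors $f_1,f_2$, real if $\nu$ is real, such that

$$Af_1=\nu f_1,\qquad Af_2=\nu(f_1+f_2).$$

For real $s,w$, let $T_j(s,w)=\operatorname{Re}[\nu^j(sf_1+wf_2)]$. Then,

$$AT_j(s,w)=T_{j+1}(s+w,w),\qquad c(s^2+w^2)\le|T_j(s,w)|^2\le K(s^2+w^2),$$

uniformly in $j$. For nonreal $\nu$, the lower bound holds because $f_1,f_2$ and their conjugates are independent. Take

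$$y_0=T_0(-1,1),\qquad B_0=T_1(0,1),\qquad B_j=T_{j+1}(1,\Delta_j/\varphi_{j+1}),\quad j\ge1.$$

This is a normalized regulator with bounded $B_j$. Its states are $y_j=T_j(s_j,w_j)$, where $s_1=0$, $w_1=1+u_0$, and

$$s_{j+1}=s_j+w_j+u_j,\qquad w_{j+1}=w_j+(\Delta_j/\varphi_{j+1})u_j.$$

Eliminating $u_j$ gives

$$\varphi_{j+1}w_{j+1}-\varphi_jw_j=\Delta_j(s_{j+1}-s_j).\tag{18}$$

Put $\vartheta=\varphi_1w_1$. The controls $u_j=-w_j$, $j\ge1$, keep $s_j=0$ and $w_j=\vartheta/\varphi_j$. Their total cost is at most $u_0^2+K\Gamma\vartheta^2$. This is less than $1$ when $u_0$ is slightly larger than $-1$. Hence, $u_0^*\ne-1$, and the optimal solution has $\vartheta\ne0$.

From now on, let $s_j,w_j,\vartheta$ belong to the optimal solution. Comparison with the controls just described gives $\sup_js_j^2\le K_1\Gamma\vartheta^2$, where $K_1$ is independent of $j_0$. Summing (18) by parts, we obtain, for $j\ge2$,

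$$|\varphi_jw_j-\vartheta|=\Big|\Delta_{j-1}s_j+\sum_{i=2}^{j-1}(\Delta_{i-1}-\Delta_i)s_i\Big|\le\Delta_1(K_1\Gamma)^{1/2}|\vartheta|.$$

Fix $j_0$ so large that $K_1\Gamma\Delta_1^2\le1/4$. Then, $|w_j|\ge|\vartheta|/(2\varphi_j)$ for all $j$. By (2) and (17), $\delta_N\ge c\varepsilon_N$. □

Part (iii) applies to the double integrator

$$A=\begin{bmatrix}1&h\\0&1\end{bmatrix},\qquad h\ne0,$$

whose singular values tend to one as $h\to0$. Thus, for every $a<1$, convergence can be arbitrarily slow with a constant state matrix whose singular values exceed $a$, identity costs, and bounded input matrices. At $h=0$, with the same costs and no demand, Theorem 2.1 gives the rate $O(1/N)$.
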